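# A short proof of Rizzi's theorem on max-back orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum cut algorithm of Nagamochi and Ibaraki rests on one fact: among the cuts separating the last two nodes of a max-back order, the star of the last node is a smallest one. Queyranne carried this over to symmetric submodular functions, and Rizzi to all monotone and consistent maps on unordered pairs of disjoint subsets of a finite set. Rizzi's proof contracts the ground set in three different ways and finds a max-back order in each contraction. We prove his theorem, under the same hypotheses, with one chain of four inequalities followed by one use of consistency.

**Key words:** max-back order, pendant pair, minimum cut, monotone and consistent map.

## Main Section

Throughout, $V$ is a set of $n\ge 2$ elements, and we write $v$ for the singleton $\{v\}$. Following Rizzi [10], a *map on* $V$ assigns a real number $d(S,T)=d(T,S)$ to any two disjoint subsets $S,T$ of $V$. The map is

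- *monotone* if $d(S,T)\ge d(S,T')$ whenever $S,T$ are disjoint and $T'\subseteq T$;
- *consistent* if, for pairwise disjoint $A,B,W$,
$$d(A,W)\ge d(B,W)\quad\Longrightarrow\quad d(A,W\cup B)\ge d(B,W\cup A).$$

The standard example counts the edges of a graph that join $S$ to $T$. The *value* of a set $S\subseteq V$ is $d(S,V\setminus S)$, and $S$ is *nontrivial* if it is neither empty nor $V$. The *minimum bipartition problem* is this:

> *For a monotone and consistent map $d$ on $V$, compute a nontrivial set of least value.*

Given an ordering $v_1,\dots,v_n$ of $V$, put $V_i=\{v_1,\dots,v_i\}$. The ordering is *max-back* if
$$d(v_i,V_{i-1})\ge d(v_j,V_{i-1})\qquad(2\le i<j\le n).$$
Starting from any $v_1$, a greedy choice builds such an order with $O(n^2)$ evaluations of $d$. A set *separates* two elements if it contains exactly one of them. A pair $(s,t)$ of distinct elements is *good* if every set separating $s$ and $t$ has value at least $d(t,V\setminus t)$. The following is the central result of [10]. Our proof of it closes this section.

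**Lemma 1 (Rizzi).** *If $d$ is a monotone and consistent map on $V$ and $v_1,\dots,v_n$ is a max-back order, then the pair $(v_{n-1},v_n)$ is good.*

We first recall how the lemma solves the problem. To *contract* $s$ and $t$, replace them by one new element, and call the resulting set $V'$. For $X\subseteq V'$, let $\widehat X\subseteq V$ be obtained by putting $s$ and $t$ back in place of the new element, if it lies in $X$. Define $d'(X,Y)=d(\widehat X,\widehat Y)$. The correspondence $X\mapsto\widehat X$ is a bijection onto the subsets of $V$ that do not separate $s$ and $t$, and it preserves unions, intersections and complements. So $d'$ is monotone and consistent whenever $d$ is, and $X$ has the same value as $\widehat X$.

**Algorithm 1** MIN_BIPARTITION$(V,d)$

1. If $n=2$, return a singleton.
2. Build a max-back order, and contract $v_{n-1}$ and $v_n$ to obtain $(V',d')$.
3. Let $X$ be the output of MIN_BIPARTITION$(V',d')$. Return whichever of $\{v_n\}$ and $\widehat X$ has the smaller value, breaking a tie arbitrarily.

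**Theorem 2 (Rizzi).** *For every monotone and consistent map $d$ on $V$, Algorithm 1 returns a nontrivial set of least value, using $O(n^3)$ evaluations of $d$.*

*Proof.* For $n=2$, both nontrivial sets have the same value. Let $n>2$. By Lemma 1, $\{v_n\}$ has least value among the sets that separate $v_{n-1}$ and $v_n$. By induction, $\widehat X$ has least value among the nontrivial sets that do not. Fewer than $n$ orders are built, each with $O(n^2)$ evaluations. $\square$

*Proof of Lemma 1.* We use induction on $n$. A bipartition of $V$ separating $v_{n-1}$ and $v_n$ has sides $A$ and $W\cup v_n$, where $v_{n-1}\in A\subseteq V_{n-1}$ and $W=V_{n-1}\setminus A$. We have to prove
$$d(A,\,W\cup v_n)\ \ge\ d(v_n,\,W\cup A).\tag{1}$$
If $W$ is empty, as it is when $n=2$, then (1) is an equality. Otherwise let $v_{k-1}$ be the last element of $W$. Then $k<n$ and $v_k\in A$, so $A\cap V_k$ and $W$ form a bipartition of $V_k$ separating $v_{k-1}$ and $v_k$. Hence
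$$d(A,W)\ \ge\ d(A\cap V_k,W)\ \ge\ d(v_k,V_{k-1})\ \ge\ d(v_n,V_{k-1})\ \ge\ d(v_n,W).\tag{2}$$
The first and last inequalities are monotonicity. The second is the induction hypothesis for the max-back order $v_1,\dots,v_k$, with $d$ restricted to $V_k$. The third is the max-back condition. Consistency with $B=\{v_n\}$ turns $d(A,W)\ge d(v_n,W)$ into (1). $\square$

## Some Applications

We begin with a comparison and an observation, and then check the hypotheses for the main known examples. Proofs that cover only graphs or submodular functions are discussed in Application 1.

The only earlier proof of Lemma 1 in this generality that I know is Rizzi's. The extensions by Brinkmeier [1] and by Goemans and Soto [4] quote his result. After treating $n=3$, he notes that any bipartition leaves one of the pairs $v_1v_2$, $v_2v_3$, $v_1v_3$ unseparated, and he contracts that pair. Each of the three cases needs a max-back order of the contracted instance. In the third, the elements must be reordered, and the new order is verified by contradiction through a further use of consistency. The proof above applies the induction hypothesis once, to a prefix of the given order, so none of these constructions or verifications arises.

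It is also easy to read off from (2) how much monotonicity is needed. Both uses involve nonempty sets that together miss an element: $v_n$ in the first inequality and $v_k$ in the last. So the proof needs only

$$d(S,T)\ge d(S,T')\quad\text{for disjoint } S,T \text{ with } S\ne\emptyset,\ \ \emptyset\ne T'\subseteq T,\ \ S\cup T\ne V.\tag{3}$$

Property (3) passes to restrictions and contractions. Lemma 1 and Theorem 2 therefore hold for every consistent map satisfying (3).

### Application 1 (symmetric submodular functions [8, 9])

Let $f:2^V\to\mathbb R$ be *symmetric*, meaning that $f(S)=f(V\setminus S)$ for all $S$. Suppose also that $f$ is *crossing submodular*, meaning that
$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$$
whenever $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and $V\setminus(X\cup Y)$ are all nonempty. As in [10], put
$$d_f(S,T)=f(S)+f(T)-f(S\cup T).$$
This map is consistent, because
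$$d_f(A,W\cup B)-d_f(B,W\cup A)=d_f(A,W)-d_f(B,W).$$
For $T'\ne T$, property (3) is the crossing submodular inequality for $X=T$ and $Y=S\cup T'$. The value of $S$ is $2f(S)-f(V)$, so Algorithm 1 minimizes $f$ over the nontrivial sets. This is Queyranne's theorem [9], in the crossing form noted by Nagamochi and Ibaraki [8].

For graphs, the algorithm is due to Nagamochi and Ibaraki [7], and short proofs were given by Frank [2] and by Stoer and Wagner [11]. Further proofs for submodular functions are due to Fujishige [3] and to Iwata and Konno [5].

The closest ancestors of our argument are [11] and [9], and the choice of the index $k$ is taken from them. Stoer and Wagner induct on the nodes that a given cut separates from their predecessors, and $v_k$ is the last such node before $v_n$. Queyranne's induction splits the order at the same place, as does its recent refinement by Xu [12, Lemma 3.1]. Those proofs finish by adding inequalities between edge weights or values of $f$, a step that the axioms for $d$ do not support. What this note contributes is the comparison of $A$ and $v_n$ against the common set $W$ in (2). That comparison is exactly the premise of consistency, so no addition is needed.

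### Application 2 (minimum and bottleneck cuts in hypergraphs [6, 10])

Give the hyperedges of a hypergraph on $V$ nonnegative weights. Let $d(S,T)$ be the total weight of the hyperedges that meet both $S$ and $T$. Alternatively, let it be their largest weight, taken to be $0$ if there are none. Either map is monotone.

To see consistency, let $c$ be the total, respectively the largest, weight of the hyperedges that meet $A$ and $B$ but miss $W$. In the first case,
$$d(A,W\cup B)=d(A,W)+c,\qquad d(B,W\cup A)=d(B,W)+c.$$
In the second case the same identities hold with maximum in place of sum. Thus Algorithm 1 finds a cut of least total weight, and also a cut whose heaviest hyperedge is as light as possible.

The second problem lies outside Application 1, as an example from [10] shows. In the complete graph on $\{1,2,3,4\}$, give the edges $13$ and $24$ weight $2$ and all other edges weight $1$. The sets $\{1,3\}$ and $\{1,4\}$ have values $1$ and $2$, while their intersection and their union both have value $2$. Crossing submodularity therefore fails.
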